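\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\rt}{\operatorname{rt}}
\newcommand{\cp}{\operatorname{cap}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}
\title{What Age-Awareness Buys: A Nearly Sharp Aldous--Shepp Law for Single-Age Hybrid Systems with Nonnegative Polynomial Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much freshness a Stochastic Hybrid System (\textbf{SHS}) can gain when its transition rates depend on the Age of Information (\textbf{AoI}). Performance is measured by the relative excess of the average age over that of periodic updates at the same rate. With $N$ discrete states and constant rates, the least excess is $1/N$, by a theorem of Aldous and Shepp. We consider systems with a single age, which each update resets to zero, and with rates that are polynomials of degree at most $d\geq1$ with nonnegative coefficients. For this class, the least excess is $(Nd)^{-2}$ up to a polylogarithmic factor. The converse holds for every transition graph and for coefficients of any size. It follows from a resolution limit: the law of the discrete state is nearly constant over relative changes of the age smaller than $1/(Nd)$, again up to logarithms. We then show that the restrictions cannot be dropped. Two discrete states bring the excess arbitrarily close to zero if the system has a second age and affine rates, or one quadratic rate with a negative coefficient.
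\end{abstract}

\section{Introduction}
The Age of Information (\textbf{AoI}) of a monitor is the time since its latest update was generated \cite{kaul}. Keeping it low requires updates that are regular as well as frequent. If updates are instantaneous and have rate $\rho$, periodic sampling gives the least possible average age $1/(2\rho)$, while Poisson sampling gives twice as much. Optimal policies in richer models also tend to wait until the age reaches a threshold \cite{sun}.

The Stochastic Hybrid Systems (\textbf{SHSs}) tool of Yates and Kaul \cite{yates} describes a status update system by a finite Markov chain whose transitions reset a collection of ages. Its transition rates are constant, so such a system can only become regular by counting exponential stages. Aldous and Shepp \cite{aldous} showed that nothing beats the Erlang counter: with $N$ discrete states, the average age is at least $(1+1/N)/(2\rho)$.

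Maatouk, Assaad, and Ephremides \cite{maatouk} allowed the rates to be polynomials in the age. They studied the stability of two families of such systems, proposed a moment closure method, and observed numerically that age-dependent back-off lowers the age in a CSMA network. Their reason for enlarging the model was the gain that age-dependence can bring. This raises the question of the limit of that gain: \emph{how close to the optimal age can a system come with $N$ discrete states and rates of degree $d$?} Methods based on moment equations \cite{deville,ghusinga} analyze one system at a time and do not answer it. Models with piecewise constant rates \cite{akar} take exact thresholds as given.

In probabilistic terms, we are asking for the least variable inhomogeneous phase-type distribution \cite{albrecher} of a given order and degree. The closest results that we know concern chains with constant rates. Besides \cite{aldous}, Yao \cite{yao} bounded the steepest increase of a phase-type density by its order. The sensitivity of a stationary law to the rates is also bounded by the number of states. This appears in finite-memory testing \cite{hellman}, in perturbation theory \cite{ocinneide}, and in chemical kinetics \cite{owen}. Gains in timing precision from time-dependent rates have been studied for specific models of gene regulation \cite{gupta}.

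These results do not cover a chain whose rates change while it runs. Such a chain may circle a loop, consult the age on every lap, and store what it learns in its position on the loop. Time variation can remove finite-memory limits altogether, as Cover showed for hypothesis testing \cite{cover}. Moreover, the coefficients are unrestricted, so no bound in terms of the number of transitions is of use. Our contributions are the following.
\begin{itemize}
\item We prove a resolution limit for SHSs with one age, reset to zero at updates, whose rates have degree at most $d$ and nonnegative coefficients. With $B=N(d+1)$, the law of the discrete state changes little while the age changes by a relative amount of order $1/(B\log^{14}B)$. The constants depend neither on the transition graph nor on the coefficients (Theorem \ref{thm:res}).
\item For $d\geq1$, we deduce that the least relative excess age in this class lies between $c/(B^2\log^{28}B)$ and $12/B^2$ (Theorem \ref{thm:main}). For a fixed degree, age-awareness therefore squares the effective number of discrete states, and up to logarithms it does no more. We do not know whether a logarithmic factor is needed.
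\item The main tool is an inequality for finite Markov chains. It bounds the response of a smooth observable to a change of rates by the noise of that observable and by the variance of the degree of a random spanning forest (Proposition \ref{prop:static}).
\item We show that the limit disappears when the system has one auxiliary age, even with two discrete states and affine rates. It also disappears when one coefficient of a quadratic rate is negative (Theorem \ref{thm:two}).
\end{itemize}
Section \ref{sec:model} presents the model, and Section \ref{sec:prelim} collects the tools. Section \ref{sec:single} treats a single age. Section \ref{sec:two} removes the restrictions, and Section \ref{sec:conc} concludes. The two long proofs are in the appendices.

Measures on the discrete states are row vectors with the $\ell^1$ norm. Functions are column vectors with the maximum norm, and matrices have the induced norm. Products of functions are taken entrywise, and $\mathbf I$ is the identity matrix. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

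\section{Age-Dependent SHSs}
\label{sec:model}
\subsection{General Settings}
We use the following case of the model of \cite{maatouk}. The discrete state takes values in a set $\mathbb Q$ with $N$ elements. The continuous state is a vector of ages, each growing at unit speed. A transition $l$ leads from one discrete state to another, or to the same one, and resets some of the ages to zero. Its rate $\lambda_l$ is a polynomial in the ages that is nonnegative on the positive orthant. The age at the monitor is denoted by $x$, and a transition that resets $x$ is an \emph{update}.

Let $T$ be the time between two consecutive updates. We suppose that the state just after an update has a stationary law under which $\E[T]<\infty$. The update rate is then $\rho=1/\E[T]$, and the stationary age has the density $\rho\Pr(T>x)$. Hence the average age is $\overline\Delta=\E[T^2]/(2\E[T])$.
\begin{definition}[Excess Age]
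The excess age of the system is
\begin{equation}
\mathcal E=2\rho\overline\Delta-1=\frac{\Var(T)}{\E[T]^2}.
\end{equation}
\end{definition}
Thus $\overline\Delta$ is $1+\mathcal E$ times the age of periodic updates at the same rate. The excess age does not depend on the unit of time.

\subsection{Single-Age Polynomial SHSs}
\begin{definition}[The Class $\mathcal S(N,d)$]
A system belongs to $\mathcal S(N,d)$ if it has $N$ discrete states, $x$ is its only age, and every rate has the form
\begin{equation}
\lambda_l(x)=\sum_{j=0}^dc^{(l)}_jx^j,\qquad c^{(l)}_j\geq0.
\end{equation}
We write $\mathcal E^*(N,d)$ for the infimum of $\mathcal E$ over this class.
\end{definition}
For $d\leq1$, the sign condition holds automatically. The theorem of Aldous and Shepp states that $\mathcal E^*(N,0)=1/N$. From now on $d\geq1$, and we put
\begin{equation}
B=N(d+1)\geq2.
\end{equation}

\textbf{Illustrative Example.} The simplest system in \cite{maatouk} has one discrete state and updates at a rate proportional to $x$. Then $T$ is Rayleigh distributed and $\mathcal E=4/\pi-1\approx0.27$. An age-blind system needs four discrete states to do as well. Placing $N$ such stages in series makes $T^2$ an Erlang variable, so $\mathcal E\sim1/(4N)$. The obvious use of age-awareness therefore gains only a constant factor.

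\section{Preliminaries to the Analysis}
\label{sec:prelim}
The converse is obtained in three steps.
\begin{enumerate}
\item We measure the sensitivity of the system at each age by a forest variance. Since the rates are polynomials with nonnegative coefficients, its integral over all logarithmic ages is at most $B$.
\item We show that, at a fixed age, this sensitivity can only affect an observable that is also subject to noise.
\item We bound the total noise over an update cycle. With the first two steps, this bounds the total effect of the age on the timing of the system.
\end{enumerate}

\subsection{Logarithmic Age and the Frozen Chain}
Consider one update cycle of a system in $\mathcal S(N,d)$, with any initial law of the discrete state. Redirect all updates to an absorbing state $\dagger$, and put $u=\log x$. The law $p(u)$ of the resulting chain on $\mathbb Q\cup\{\dagger\}$ satisfies $p'=pQ$, where primes denote derivatives in $u$ and the generator $Q$ has the entries
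\begin{equation}
Q_{kl}(u)=\sum_{w=1}^{d+1}c_{klw}e^{wu},\qquad c_{klw}\geq0,\quad k\neq l.
\label{eq:Q}
\end{equation}
In particular, $p_\dagger(u)=\Pr(T\leq e^u)$. For $s>0$, let
\begin{equation}
R_s=(s\mathbf I-Q)^{-1},\qquad K_s=sR_s.
\end{equation}
These matrices commute with $Q$, and
\begin{equation}
QK_s=s(K_s-\mathbf I),\qquad K_s'=R_sQ'K_s,\qquad R_s=(\mathbf I+K_s)R_{2s}.
\label{eq:res}
\end{equation}

For fixed $u$, the \emph{frozen chain} $X_t$ is the homogeneous chain with generator $Q(u)$. An \emph{$s$-walk} is this chain run up to an independent exponential time $\tau$ of rate $s$. Its endpoint has the transition matrix $K_s$, and $R_s$ gives its mean occupation times. For a vector $\nu\geq0$ of any total mass, we write $\E_\nu=\sum_k\nu_k\E_k$ and $\Pr_\nu=\sum_k\nu_k\Pr_k$.

For functions $f,h$ and a vector $y\geq0$, define
\begin{equation}
G(f,h)=Q(fh)-fQh-hQf,\qquad \D_y(f,h)=yG(f,h),
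\label{eq:G}
\end{equation}
so that $G(f,h)_k=\sum_{l\neq k}Q_{kl}(f_l-f_k)(h_l-h_k)$. We abbreviate $G(f)=G(f,f)$ and $\D_y(f)=\D_y(f,f)$. The function $G(f)$ is the variance rate of the Dynkin martingale of $f(X_t)$, and $\sqrt{\D_y}$ is a seminorm.

\subsection{Spanning Forests - Fundamentals}
In a \emph{rooted forest}, each state either is a root or has one outgoing arrow, and the arrows form no cycle. Give weight $s$ to a root and weight $Q_{kl}$ to an arrow $k\to l$. Draw a forest with probability proportional to the product of its weights, and let $\rt(k)$ be the root reached from $k$.
\begin{theorem}[Wilson \cite{wilson}; see also \cite{avena}]
\label{thm:wilson}
The random forest can be generated as follows. Take the states in any order. From each state not yet in the forest, run an independent $s$-walk until it ends or hits the current forest, and add its loop erasure to the forest. If the walk ends without hitting the forest, its endpoint becomes a root. In particular, $\Pr(\rt(k)=l)=(K_s)_{kl}$.
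\end{theorem}
Independently label each arrow $k\to l$ by $w$ with probability $c_{klw}e^{wu}/Q_{kl}$. Let $W\in\{0,\ldots,B\}$ be the sum of the labels, which we call the degree of the forest, and put
\begin{equation}
\beta_s(u)=\Var(W).
\end{equation}
The weight of a labeled forest is a constant times $e^{uW}$. Hence every fixed function $Y$ of the labeled forest satisfies
\begin{equation}
(\E Y)'=\Cov(Y,W),\qquad (\E Y)''=\E\big[(Y-\E Y)(W-\E W)^2\big].
\label{eq:cov}
\end{equation}

\begin{lemma}
\label{lem:budget}
For every $s>0$, we have $\|K_s'\|\leq\sqrt{\beta_s}\leq B$, $\|K_s''\|\leq2\beta_s$, and $|K_s'|\leq BK_s$ entrywise. Moreover,
\begin{equation}
\int_{\mathbb R}\beta_s\,du\leq B,\qquad \int_{\mathbb R}\sqrt{\beta_s}\,du\leq4B^2.
\end{equation}
\end{lemma}
\begin{IEEEproof}
The matrix bounds follow from (\ref{eq:cov}) with $Y=g(\rt(k))$, where $\|g\|\leq1$ or $g$ is an indicator. Taking $Y=W$ gives $\beta_s=(\E W)'$, which proves the first integral bound. For the second, let $\theta_i=\Pr(W=i)$. Then $\sqrt{\beta_s}\leq\sum_{i<j}(j-i)\sqrt{\theta_i\theta_j}$. In a nonzero term, $\theta_j/\theta_i=e^{(j-i)(u-u_0)}$ for some $u_0$, so $\sqrt{\theta_i\theta_j}\leq e^{-(j-i)|u-u_0|/2}$. Each of the at most $B^2$ terms thus has integral at most $4$.
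\end{IEEEproof}

The next lemma shows that walks which rarely meet share the sensitivity $\beta_s$ between them. Given $s$ and $\nu\geq0$, let $\mathcal R$ be the set of states visited by an $s$-walk. The \emph{capacity} of a set $S$ of states is $\cp(S)=\Pr_\nu(\mathcal R\cap S\neq\emptyset)$.
\begin{lemma}
\label{lem:var}
For every function $\varphi$,
\begin{equation}
(\nu K_s'\varphi)^2\leq2\beta_s\,\E_\nu\Big[\big(\varphi(X_\tau)-K_s\varphi(X_0)\big)^2\cp(\mathcal R)\Big].
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $Y_k=\varphi(\rt(k))-K_s\varphi(k)$. By (\ref{eq:cov}) and the Cauchy--Schwarz inequality, the left side is at most $\beta_s\sum_{k,l}\nu_k\nu_l\E[Y_kY_l]$. Fix $k,l$ and run independent $s$-walks from them. Let $Z$ and $\tilde Z$ be the centered values of $\varphi$ at their endpoints, and let $\mathcal M$ be the event that their ranges meet.

Use these walks in Theorem \ref{thm:wilson}, starting with $k$. Then $Y_k=Z$. The event $H=\{\rt(k)=\rt(l)\}$ occurs exactly when the second walk hits the loop erasure of the first, so $H\subset\mathcal M$. Outside $H$, we have $Y_l=\tilde Z$. As $\E[Z\tilde Z]=0$,
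\begin{equation}
\E[Y_kY_l]=\E[Y_kY_l;H]-\E[Z\tilde Z;H].
\end{equation}
Also $\E[Y_k^2;H]\leq\E[Z^2;\mathcal M]$, and starting with $l$ instead gives $\E[Y_l^2;H]\leq\E[\tilde Z^2;\mathcal M]$. Therefore $\E[Y_kY_l]\leq\E[Z^2+\tilde Z^2;\mathcal M]$. Summing against $\nu_k\nu_l$ proves the claim.
\end{IEEEproof}

\subsection{Fast States - Fundamentals}
\label{sec:fast}
Our constructions have one \emph{slow} state, numbered $1$, to which every update returns with all ages reset. The other states are \emph{fast}. All rates out of them carry a common factor $L$, the total rate out of each has a positive constant term, and no cycle consists of fast states only. On a bounded time interval, the number of transitions from state $1$ is dominated by a Poisson variable that does not depend on $L$. Each excursion lasts $O(1/L)$ in mean, and its branching probabilities are continuous in the ages. So, as $L\to\infty$, the law of $T$ converges to its law in the \emph{reduced system}, where excursions are instantaneous.

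Convergence in law is enough for our purposes.
\begin{lemma}
\label{lem:weak}
Suppose that the cycle lengths $T_n$ of such systems converge in law to $T$, where $0<\E[T^2]<\infty$. After adding an update of suitable constant rate to each discrete state, these systems come arbitrarily close to the excess age $\Var(T)/\E[T]^2$.
\end{lemma}
\begin{IEEEproof}
Adding the rate $\theta$ replaces $T_n$ by its minimum with an independent exponential variable of rate $\theta$. All moments of this minimum converge as $n\to\infty$, by uniform integrability. Now let $\theta\to0$ and use monotone convergence.
\end{IEEEproof}

\section{Multiple Discrete States, Single Age Process}
\label{sec:single}
\subsection{Sensitivity and Noise}
Fix a rate $\omega>0$ and an integer $a\geq3$, and write
\begin{equation}
K=K_\omega,\qquad \beta=\sum_{j=0}^{2a+2}\beta_{2^j\omega}.
\label{eq:beta}
\end{equation}
A function $f=K^ag$ averages $g$ over the future of the frozen chain, so its conditional mean varies slowly on the time scale $1/\omega$. The quantity $yQ'f$ measures how its drift responds to a change of the age.
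\begin{proposition}
\label{prop:static}
Fix $u$. Let $\sigma\geq0$ have mass at most $1$, and let $\|g\|\leq1$. Put
\begin{equation}
y=\sigma K,\qquad f=K^ag,\qquad \eta=4^{-a}+\frac1\omega\sum_{j=1}^a\D_y(K^jg).
\end{equation}
Then
\begin{equation}
|yQ'f|\leq Ca^4\omega\sqrt{\beta\eta},\qquad |yQ'f^2|\leq Ca^4\omega\sqrt{\beta\eta}+B\,\D_y(f).
\end{equation}
\end{proposition}
\begin{IEEEproof}
See Appendix \ref{app:static}.
\end{IEEEproof}
To interpret this, consider a line of exponential stages with mean durations $t_k(u)$. The Cauchy--Schwarz inequality gives
\begin{equation}
\Big(\sum_kt_k'\Big)^2\leq\sum_k(t_k'/t_k)^2\cdot\sum_kt_k^2.
\end{equation}
The first factor on the right plays the role of $\beta$. The second is the variance of the travel time and plays the role of $\eta$. A general chain has branches and nested loops in place of stages, and the proof consists of finding a substitute for them.

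\subsection{The Resolution Limit}
\begin{theorem}
\label{thm:res}
For every $\epsilon>0$ there is a constant $c_\epsilon>0$, depending only on $\epsilon$, with the following property. For every system in $\mathcal S(N,d)$ and every initial law of the discrete state,
\begin{equation}
\|p(u+h)-p(u)\|\leq\epsilon\qquad\text{for all }u\in\mathbb R\text{ and }0\leq h\leq\frac{c_\epsilon}{B\log^{14}B}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:res}.
\end{IEEEproof}
The theorem concerns the whole law of the discrete state within a cycle. It therefore limits the sharpness of any age threshold that the system tries to implement, whether the threshold triggers an update or another change of state.

\subsection{The Least Excess Age}
\begin{theorem}
\label{thm:main}
There is an absolute constant $c>0$ such that, for all $N\geq1$ and $d\geq1$, with $B=N(d+1)$,
\begin{equation}
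\frac{c}{B^2\log^{28}B}\;\leq\;\mathcal E^*(N,d)\;\leq\;\frac{3}{(Nd+1)^2}\;\leq\;\frac{12}{B^2}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
For the lower bound, we may suppose that $r=\sqrt{\mathcal E}\leq1/4$. By Chebyshev's inequality, $|T/\E[T]-1|\leq2r$ with probability at least $3/4$. Thus $p_\dagger$, which is continuous, grows by at least $3/4$ over an interval of length
\[
\log\frac{1+2r}{1-2r}\leq8r.
\]
Theorem \ref{thm:res} with $\epsilon=1/2$ gives $8r\geq c_{1/2}/(B\log^{14}B)$.

For the upper bound, we use a ladder of the kind familiar from kinetic proofreading \cite{mckeithan}. State $1$ advances to state $2$ at rate $M^{N-1}x^d$. Each state $k\geq2$ advances at rate $Lx^d$ and falls back to state $1$ at rate $LM$, without resetting the age. Advancing from state $N$ is an update. The reduced system updates at the rate
\begin{equation}
M^{N-1}x^d\Big(\frac{x^d}{x^d+M}\Big)^{N-1}.
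\end{equation}
As $M\to\infty$, this tends to $x^{Nd}$, uniformly on bounded sets. So $T$ converges to a Weibull variable of shape $n=Nd+1\geq2$. By Lemma \ref{lem:weak},
\begin{equation}
\mathcal E^*(N,d)\leq\frac{\Gamma(1+2/n)}{\Gamma(1+1/n)^2}-1\leq e^{\pi^2/(6n^2)}-1\leq\frac3{n^2},
\end{equation}
where we used that the second derivative of $\log\Gamma$ is at most $\pi^2/6$ on $[1,\infty)$. Finally, $n\geq B/2$.
\end{IEEEproof}

For a fixed degree, reaching the excess age $\epsilon$ therefore takes $\epsilon^{-1/2+o(1)}$ discrete states as $\epsilon\to0$, against $\lceil1/\epsilon\rceil$ for constant rates. The higher moments obey the same law.
\begin{corollary}
Fix an integer $m\geq1$, and let $\mu^m$ be the stationary $m$-th moment of the age. Over $\mathcal S(N,d)$ with $d\geq1$, the infimum of the relative excess $(m+1)\rho^m\mu^m-1$ lies between $c/(B^2\log^{28}B)$ and $C_m/B^2$, where $C_m$ depends only on $m$.
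\end{corollary}
\begin{IEEEproof}
We have $(m+1)\rho^m\mu^m=\E[T^{m+1}]/\E[T]^{m+1}$. Jensen's inequality under the size-biased law of $T$ shows that this is at least $(1+\mathcal E)^m$. By the proof of Lemma \ref{lem:weak}, the ladder approaches the value $\Gamma(1+(m+1)/n)/\Gamma(1+1/n)^{m+1}=1+O_m(n^{-2})$.
\end{IEEEproof}

\section{Auxiliary Ages and Negative Coefficients}
\label{sec:two}
The model of \cite{maatouk} allows several ages, and it only asks the rates to be nonnegative as functions. Either freedom removes the limit of Theorem \ref{thm:main}.
\begin{theorem}
\label{thm:two}
The infimum of the excess age is zero in each of the following classes:
\begin{enumerate}
\item systems with two discrete states, two ages, and affine rates with nonnegative coefficients;
\item systems with two discrete states, one age, and nonnegative rates of degree at most two.
\end{enumerate}
\end{theorem}
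\begin{IEEEproof}
In both constructions, state $1$ moves to the fast state $2$ at rate $M$. By Section \ref{sec:fast}, it suffices to make $T\to1$ in probability in the reduced systems.

For the second class, let state $2$ update at rate $L$ and return without a reset at rate $LM^{3/2}(x-1)^2$. The reduced update rate is $M/(1+M^{3/2}(x-1)^2)$. For each $\delta\in(0,1)$, its integral tends to $0$ over $[0,1-\delta]$ and to infinity over $[1-\delta,1+\delta]$ as $M\to\infty$. Hence $T\to1$.

For the first class, let $z$ be the auxiliary age. In state $1$, it is reset at a constant rate $H$. State $2$ has three transitions, all leading to state $1$:
\begin{itemize}
\item an update, which resets both ages, at rate $LM^{-1/2}$;
\item a reset of $z$ alone, at rate $L(1+x)/4$;
\item a return without any reset, at rate $LMz$.
\end{itemize}
Call an excursion of the first two types a \emph{trigger}, and put $\kappa=(1+x)/4+M^{-1/2}$. In the reduced system, triggers occur at the rate $M\kappa/(\kappa+Mz)$, which increases with $\kappa$ and decreases with $z$. For $x\leq2$ and $M\geq16$, a trigger is an update with a probability between $M^{-1/2}$ and $4M^{-1/2}$. If $\kappa$ were constant and there were no other resets, the time from $z=0$ to the next trigger would have the tail
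\begin{equation}
S_\kappa(t)=(1+Mt/\kappa)^{-\kappa}.
\end{equation}
The age $x$ now sits in an exponent, which is what produces a sharp threshold. Fix $\delta\in(0,1/3)$ and let $M\to\infty$.

For $x\leq1-\delta$ and large $M$, we have $\kappa\leq\kappa_1:=1/2-\delta/8$. Condition on the resets of rate $H$. They cut $[0,1-\delta]$ into at most $1+H$ intervals on average. After each trigger, the probability of no further trigger in the current interval is at least $S_{\kappa_1}(1)$. The mean number of triggers before time $\min(T,1-\delta)$, including one at that time, is thus $O(M^{\kappa_1})$. Hence $\Pr(T\leq1-\delta)=O(M^{\kappa_1-1/2})\to0$.

For $1+\delta\leq x\leq2$, we have $\kappa\geq\kappa_2:=1/2+\delta/4$. With probability $1-e^{-H\delta}$, a reset of rate $H$ falls in $[1+\delta,1+2\delta]$. From then until the update, the gaps between triggers are dominated by independent variables with the tail $S_{\kappa_2}$. Since $\int_0^1S_{\kappa_2}=O(M^{-\kappa_2})$, the sum of $\lceil M^{1/2+\delta/8}\rceil$ such variables tends to zero in probability. This many triggers include an update with probability tending to one. Therefore
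\[
\limsup_{M\to\infty}\Pr(|T-1|>3\delta)\leq e^{-H\delta}.
\]
Taking $\delta$ small and then $H$ large completes the proof.
\end{IEEEproof}
\begin{remark}
The constructions in Theorems \ref{thm:main} and \ref{thm:two} use large coefficients and many internal transitions per update. Only the updates are counted in $\rho$. The converse in Theorem \ref{thm:main} remains valid under any additional limit on internal activity.
\end{remark}

\section{Conclusion}
\label{sec:conc}
For SHSs with one age that is reset to zero, and with polynomial rates having nonnegative coefficients, we have found the least excess age up to logarithms. The age-blind value $1/N$ becomes $(Nd)^{-2}$, and a simple ladder attains this order. With one auxiliary age, or with one negative coefficient, two discrete states already approach periodic updates. We have made no attempt to reduce the power of the logarithm in the converse. Whether it can be removed, and which system is exactly optimal, remain open.

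\appendices
\section{Proof of Proposition \ref{prop:static}}
\label{app:static}
Dividing $Q$ and $s$ by $\omega$ does not change the law of the forest, so we may take $\omega=1$. Put
\[
v=Qf,\qquad \varphi_s=f-v/s,\qquad \chi_s=f^2-2fv/s.
\]
Every function $h$ satisfies $h=K_s(h-Qh/s)$. By (\ref{eq:res}) and (\ref{eq:G}),
\[
R_sQ'f=K_s'\varphi_s,\qquad R_sQ'f^2=K_s'\chi_s-K_s'G(f)/s.
\]
Suppose that $y=\sum_s\nu_sR_s$ with $\nu_s\geq0$. Since $|K_s'|/s\leq BR_s$ entrywise, we get
\begin{equation}
|yQ'f|\leq\sum_s|\nu_sK_s'\varphi_s|,\qquad |yQ'f^2|\leq\sum_s|\nu_sK_s'\chi_s|+B\,\D_y(f).
\label{eq:split}
\end{equation}
We have $\|v\|\leq2$ by (\ref{eq:res}). For the decomposition $y=\sigma R_1$, both sums are therefore at most $5\sqrt{\beta}$. So we may assume that $\eta$ is below a small absolute constant. We will build a decomposition whose walks have small displacement and small capacity, and then apply Lemma \ref{lem:var}.

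Call a pair $(s,\nu)$ \emph{admissible} if $s\geq16$, $\nu\geq0$, and $\nu R_s\leq y$. This implies $\|\nu\|\leq s$. With $\mu=\sigma+15y$, we have $\mu R_{16}=y$, so $(16,\mu)$ is admissible.

\subsection{Polynomial Prediction}
For $1\leq j\leq a$, let $v_j=Q^jf=(K-\mathbf I)^jK^{a-j}g$. Then $\|v_j\|\leq2^j$, and $\D_y(v_j)\leq4^j\eta$ for $j<a$. Given $X_0$, define
\begin{equation}
P(t)=\sum_{j=1}^{a-1}v_j(X_0)\frac{t^{j-1}}{(j-1)!},\qquad \xi_j(t)=v_j(X_t)-P^{(j-1)}(t),\qquad \xi=\sum_{j=1}^{a-1}8^{1-j}|\xi_j|.
\end{equation}
In particular, $|v(X_t)-P(t)|\leq\xi(t)$. We claim that, for every admissible pair,
\begin{equation}
\E_\nu[\xi(\tau)^2]\leq Cs\eta.
\label{eq:xi}
\end{equation}
Let $M^i$ be the Dynkin martingale of $v_i(X_t)$. Iterating Dynkin's formula gives
\[
\xi_j(t)=\sum_{i=j}^{a-1}\int_0^t\frac{(t-r)^{i-j}}{(i-j)!}\,dM^i_r+\int_0^t\frac{(t-r)^{a-1-j}}{(a-1-j)!}\,v_a(X_r)\,dr.
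\]
Note that
\begin{equation}
\E[(\tau^n/n!)^2]=\binom{2n}{n}s^{-2n}\leq(2/s)^{2n}.
\label{eq:tau}
\end{equation}
Set $t=\tau$. As $\tau$ is memoryless, the $i$-th stochastic integral has second moment at most $(2/s)^{2(i-j)}\nu R_sG(v_i)\leq8^{2(j-i)}4^i\eta$. The last integral has $L^2$ norm at most $2^a8^{j-a}\sqrt s$. By Minkowski's inequality, the $L^2$ norm of $\xi(\tau)$ is at most $8\sum_ii4^{-i}\sqrt\eta+8a4^{-a}\sqrt s$. Since $a4^{-a}\leq2^{-a}\leq\sqrt\eta$, this proves (\ref{eq:xi}).

\subsection{A Partition into Cells}
Define two measures on $\mathbb R$ by
\begin{align*}
\Lambda(dz)&=\sum_{k\neq l}y_kQ_{kl}\,|f_l-z|\,\mathbf 1\{z\text{ lies between }f_k\text{ and }f_l\}\,dz,\\
\Xi(J)&=\E_\mu\int_0^\tau\xi(t)\,\mathbf 1\{f(X_t)\in J\}\,dt,
\end{align*}
where the second uses the $16$-walk. Their masses are $\Lambda(\mathbb R)=\D_y(f)/2\leq\eta$ and $\Xi(\mathbb R)=\E_\mu[\xi(\tau)]/16\leq C\sqrt\eta$. As $\eta$ is small, both are at most $1$. If $\psi$ has a Lipschitz derivative $\dot\psi$, Taylor's formula gives
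\begin{equation}
y\,\big|Q\psi(f)-\dot\psi(f)v\big|\leq\int|\ddot\psi|\,d\Lambda.
\label{eq:taylor}
\end{equation}

We use a Calder\'on--Zygmund stopping rule. Let $3I$ be the interval with the same center as $I$ and three times its length. A dyadic subinterval $I$ of $[-2,2)$ is \emph{heavy} if $\Lambda(3I)>|I|^2$ or $\Xi(3I)>|I|$. The \emph{cells} are the maximal dyadic intervals that are heavy or have length $4^{-a}$. They partition $[-2,2)$, and there are at most $4^{a+1}$ of them. Each cell has a parent that is not heavy, so
\begin{equation}
\Lambda(3I)\leq4|I|^2,\qquad \Xi(3I)\leq2|I|.
\label{eq:light}
\end{equation}
A heavy cell satisfies $|I|^2\leq\Lambda(3I)+\Xi(3I)^2$. For each of the at most $2a+2$ possible lengths, the intervals $3I$ cover no point more than three times. The cells of minimal length contribute at most $4\cdot4^{-a}$ to $\sum|I|^2$. Hence
\begin{equation}
\sum_{\text{cells }I}|I|^2\leq Ca\eta.
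\label{eq:cells}
\end{equation}

We identify a cell $I$ with the set of states $k$ such that $f_k\in I$, and we write $I(k)$ for the cell of $k$. For $s\geq16$, put
\begin{equation}
V_s(k)=\sum_{j=1}^{a-1}(2/s)^{j-1}|v_j(k)|,\qquad A_s=\{k:V_s(k)>s|I(k)|\}.
\end{equation}
Roughly, $A_s$ consists of the states from which an $s$-walk is predicted to leave its cell. As $V_s<4$, this set is empty for $s\geq4^{a+1}$.

\begin{lemma}
\label{lem:cells}
Every cell $I$ has the following properties.
\begin{enumerate}
\item $\sum_{k\in I}y_k|v(k)|\leq Ca|I|$.
\item For every admissible pair, $\Pr_\nu(\text{the walk crosses }I)\leq Ca$. Here crossing means visiting cells on both sides of $I$.
\item For every $s\geq16$, $y(A_s\cap I)\leq Ca^2/s$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
1) Take $\psi$ with $\mathbf 1_I\leq\dot\psi\leq\mathbf 1_{3I}$ and $|\ddot\psi|\leq1/|I|$. Consider the $16$-walk started from $\mu$, whose occupation measure is $y$. We have $|v(X_t)|\leq\operatorname{sgn}(P(t))\,v(X_t)+2\xi(t)$. By (\ref{eq:taylor}) and (\ref{eq:light}),
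\[
\sum_{k\in I}y_k|v(k)|\leq\E_\mu\int_0^\tau\operatorname{sgn}(P(t))\,\big(Q\psi(f)\big)(X_t)\,dt+8|I|.
\]
Given $X_0$ and $\tau$, the interval $[0,\tau]$ splits into at most $a$ intervals on whose interiors $P$ has constant sign. By Dynkin's formula, each contributes at most the oscillation of $\psi$, which is at most $3|I|$. Since $\|\mu\|\leq16$, the claim follows.

2) Let $\phi$ increase from $0$ to $1$ across $I$ and be constant on either side, with $|\dot\phi|\leq C/|I|$ and $|\ddot\phi|\leq C/|I|^2$. Part 1), (\ref{eq:taylor}), and (\ref{eq:light}) give $y|Q\phi(f)|\leq Ca$. Apply Dynkin's formula from the first visit to the left of $I$ until the next visit to the right, or until $\tau$. Crossings from left to right then have measure at most $\nu R_s|Q\phi(f)|\leq Ca$. For the other direction, use $1-\phi$.

3) Use the $16$-walk from $\mu$ again. If $P$ is not the zero polynomial, discard the times within distance $4a/s$ of one of its complex roots. They have total length at most $8a^2/s$. At all other times, $|P^{(j)}(t)|\leq(s/4)^j|P(t)|$, and so
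\[
V_s(X_t)\leq\sum_{j\geq0}(2/s)^j|P^{(j)}(t)|+\xi(t)\leq2|v(X_t)|+3\xi(t).
\]
Consequently,
\[
y(A_s\cap I)\leq\frac{128a^2}s+\frac{2\sum_{k\in I}y_k|v(k)|+3\,\Xi(I)}{s|I|}\leq\frac{Ca^2}s,
\]
as required.
\end{IEEEproof}

\subsection{Splitting the Walks}
Let $s$ run over the powers of two from $16$ to $4^{a+1}$. Start with $\mu_{16}=\mu$. Given $\mu_s$, let $\alpha_s$ be its restriction to $A_s$, and put
\begin{equation}
\nu_s=\mu_s-\alpha_s,\qquad \mu_{2s}=\alpha_s+\alpha_sK_s.
\end{equation}
By (\ref{eq:res}), $\mu_sR_s=\nu_sR_s+\mu_{2s}R_{2s}$. The last $\alpha_s$ is zero, so $y=\sum_s\nu_sR_s$. Moreover, $\mu_s$, $\alpha_s$, and $\nu_s$ are all admissible at rate $s$.

Since $\mu_{2s}\leq\mu_s+sy$, induction gives $\mu_s\leq\sigma+sy$. Part 3) of Lemma \ref{lem:cells} then gives $\alpha_s(I)\leq Ca^2$ for every cell. A walk that ends in $I$ either starts in $I$, starts in an adjacent cell, or crosses an adjacent cell. By part 2), $(\alpha_sK_s)(I)\leq Ca^2$. Together with $\|\mu_{16}\|\leq16$, this shows that
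\begin{equation}
\nu_s(I)\leq Ca^2\qquad\text{for all }s\text{ and all cells }I.
\label{eq:inject}
\end{equation}

Next we bound the displacement. By (\ref{eq:tau}), $\E_k[P(\tau)^2]\leq V_s(k)^2$, which is at most $s^2|I(k)|^2$ on the support of $\nu_s$. Combining (\ref{eq:xi}), (\ref{eq:cells}), and (\ref{eq:inject}) yields
\begin{equation}
s^{-2}\,\E_{\nu_s}[v(X_\tau)^2]\leq Ca^3\eta.
\label{eq:jitter}
\end{equation}
We have $K_s\varphi_s=f$ and $\varphi_s^2=f^2-Qf^2/s+G(f)/s+v^2/s^2$. Therefore
\[
\E_{\nu_s}\big[(\varphi_s(X_\tau)-f(X_0))^2\big]=\nu_sR_sG(f)+s^{-2}\,\E_{\nu_s}[v(X_\tau)^2]\leq Ca^3\eta.
\]
Also, $|\chi_s(X_\tau)-f(X_0)^2|\leq2|\varphi_s(X_\tau)-f(X_0)|+4|v(X_\tau)|/s$. A variance is at most the second moment about any point. So, using (\ref{eq:jitter}) once more, both $\varphi=\varphi_s$ and $\varphi=\chi_s$ satisfy
\begin{equation}
\E_{\nu_s}\big[(\varphi(X_\tau)-K_s\varphi(X_0))^2\big]\leq Ca^3\eta.
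\label{eq:disp}
\end{equation}

\subsection{The Capacity of a Walk}
Fix $s$, and take capacities with respect to $\nu_s$. We claim that, for every starting state $k$,
\begin{equation}
{\Pr}_k\big(\cp(\mathcal R)>Ca^4\big)\leq(2a+3)\,2^{-7a}.
\label{eq:cap}
\end{equation}
Number the cells from left to right, and let $n(l)$ be the number of the cell of $l$. The \emph{reach} of $l$ is the least power of two $r\geq1$ such that
\[
{\Pr}_l\Big(\max_{t\leq\tau}|n(X_t)-n(l)|>r\Big)\leq\frac12.
\]
It takes at most $2a+3$ values. Let $S(r,n_0)$ be the set of states $l$ of reach $r$ with $|n(l)-n_0|\leq r$.

Each of these sets has capacity at most $Ca^2$. Indeed, for $r=1$, a walk that hits the set starts in one of five cells or crosses one of two cells. So (\ref{eq:inject}) and Lemma \ref{lem:cells} apply. For $r\geq2$, a walk that hits the set goes on to move more than $r/2$ cells with probability at least $1/2$, by the minimality of $r$. It then crosses a cell whose number is a multiple of $r/2$ within distance $3r/2$ of $n_0$. There are at most seven such cells, so part 2) of Lemma \ref{lem:cells} bounds the capacity by $Ca$.

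Now fix $r$ and follow a walk from $k$. Mark its first visit to a state of reach $r$. After a mark at a state $l$, place the next mark at the first later visit to a state of reach $r$ outside $S(r,n(l))$. By the strong Markov property, each mark is followed by another with probability at most $1/2$. So, except with probability $2^{-7a}$, the visited states of reach $r$ are covered by $7a$ sets $S(r,\cdot)$. Summing over $r$ and using the subadditivity of capacity proves (\ref{eq:cap}).

\subsection{End of the Proof}
Apply Lemma \ref{lem:var} with $\nu=\nu_s$ and $\varphi\in\{\varphi_s,\chi_s\}$. We have $\|\varphi\|\leq2$, and always $\cp(\mathcal R)\leq\|\nu_s\|\leq4^{a+1}$. By (\ref{eq:disp}) and (\ref{eq:cap}),
\[
(\nu_sK_s'\varphi)^2\leq C\beta_s\big(a^7\eta+a\,16^a2^{-7a}\big)\leq Ca^7\beta_s\eta.
\]
There are at most $2a$ values of $s$, so $\sum_s\sqrt{\beta_s}\leq\sqrt{2a\beta}$. Substituting in (\ref{eq:split}) proves the proposition.

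\section{Proof of Theorem \ref{thm:res}}
\label{app:res}
Let $A$ be a large constant, to be chosen depending only on $\epsilon$, and set
\begin{equation}
a=\lceil A\log B\rceil,\qquad \omega=Aa^{14}B,\qquad \delta=C_*a^7\big(B^22^{-a}+\sqrt{B/\omega}\big).
\end{equation}
Here $C_*$ is an absolute constant that is large enough for the estimates below. As $A\to\infty$, the quantities $\delta$, $1/a$, and $B/\omega$ tend to zero uniformly in $B\geq2$. With $K$ and $\beta$ as in (\ref{eq:beta}), Lemma \ref{lem:budget} gives
\begin{equation}
\int\beta\leq3aB,\qquad \int\sqrt\beta\leq12aB^2.
\label{eq:total}
\end{equation}

Fix $u_1$, and let $b$ solve the backward equation $b'=-Qb$ with $\|b(u_1)\|\leq1$. Then $\|b\|\leq1$ on $(-\infty,u_1]$, and $pb$ is constant. All integrals below are over this half-line. They converge because $Q$ and its derivatives are $O(e^u)$ as $u\to-\infty$.

\subsection{The Energy Identity}
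For $1\leq n\leq a$, let $E_n$ be the maximum of $\int\D_{pK^m}(K^ib)$ over the integers
\begin{equation}
1\leq m\leq n,\qquad a^2-na<i\leq a^2.
\label{eq:range}
\end{equation}
The sequence $E_n$ is nondecreasing. For such $m$ and $i$, put $y=pK^m$ and $f=K^ib$. Then
\begin{equation}
y'=yQ+p(K^m)',\qquad f'=-Qf+(K^i)'b.
\label{eq:almost}
\end{equation}
Let $y\circ f$ be the row vector with the entries $y_kf_k$. Differentiating $yf^2$ gives
\[
(yf^2)'=\D_y(f)+p(K^m)'f^2+2(y\circ f)(K^i)'b.
\]
Since $0\leq yf^2\leq1$, we obtain
\begin{equation}
\int\D_y(f)\leq1+|T_1|+2|T_2|,\qquad T_1=\int p(K^m)'f^2,\quad T_2=\int(y\circ f)(K^i)'b.
\label{eq:energy}
\end{equation}
The bound $\|(K^j)'\|\leq j\sqrt\beta$ and (\ref{eq:total}) give the crude estimate
\begin{equation}
E_a\leq Ca^3B^2.
\label{eq:crude}
\end{equation}
We will improve on it by showing that
\begin{equation}
E_n\leq1+\delta(1+E_{n+1}),\qquad 1\leq n<a.
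\label{eq:rec}
\end{equation}
Fix $n<a$ and $m,i$ as in (\ref{eq:range}). Then $i>a$. Write $E=E_{n+1}$.

\subsection{Moving the Resolvents}
To apply Proposition \ref{prop:static}, we move factors $K$ from one side of $Q'$ to the other. We integrate a commutator by parts, as in proofs of the adiabatic theorem \cite{kato}. Put $M_{j,k}=\omega^{-1}K^jQ'K^k$. For $j,k\geq1$, this equals $K^{j-1}K'K^{k-1}$, and
\[
(K^r)'=\sum_{j=1}^rM_{j,r+1-j}.
\]
For $j,k\geq1$ with $j+k\leq a^2+2$, Lemma \ref{lem:budget} gives
\begin{equation}
\|M_{j,k}\|\leq\min(B,\sqrt\beta),\qquad \|M_{j,k}'\|\leq Ca^2\beta,\qquad |M_{j,k}|\leq BK^{j+k-1}\text{ entrywise}.
\label{eq:M}
\end{equation}
By (\ref{eq:res}), $QM_{j,k}-M_{j,k}Q=\omega(M_{j,k-1}-M_{j-1,k})$. So, for a row vector $\zeta(u)$ and a function $F(u)$, with $M=M_{j,k}$,
\begin{equation}
\omega\,\zeta(M_{j,k-1}-M_{j-1,k})F=(\zeta MF)'-\zeta M'F-(\zeta'-\zeta Q)MF-\zeta M(F'+QF).
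\label{eq:move}
\end{equation}
A \emph{move} replaces one of $M_{j,k-1}$ and $M_{j-1,k}$ by the other inside an integral. We only use moves with $j\geq2$ and $k\geq1$, and always $\|\zeta\|,\|F\|\leq1$. By (\ref{eq:total}) and (\ref{eq:M}), the integrals of the first two terms on the right of (\ref{eq:move}) are at most $Ca^3B$ in absolute value.

\emph{The term $T_1$.} Take $\zeta=p$ and $F=f^2$, with $j+k=m+2$. The third term of (\ref{eq:move}) vanishes. By (\ref{eq:almost}),
\[
F'+QF=G(f)+2f\cdot(K^i)'b.
\]
So the fourth term is at most $B\,\D_{pK^{m+1}}(f)+2a^2\beta$ in absolute value. Each move thus costs at most $(Ca^3B+BE)/\omega$. After at most $a^4$ moves, $T_1$ becomes
\begin{equation}
m\int pM_{m+1,0}f^2=\frac m\omega\int(yK)Q'f^2.
\label{eq:T1}
\end{equation}

\emph{The term $T_2$.} Take $\zeta=y\circ f$ and $F=b$, with $j+k=i+2$. Now the fourth term vanishes. With $h=M_{j,k}b$, equation (\ref{eq:almost}) gives
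\[
(\zeta'-\zeta Q)h=\D_y(f,h)+p(K^m)'(fh)+y\big(h\cdot(K^i)'b\big).
\]
The last two summands are bounded by $a^2\beta$ each. Since $j\geq2$, we can write $h=KM_{j-1,k}b$, so $\|h\|\leq\sqrt\beta$ and $\|Qh\|\leq2\omega\sqrt\beta$. Similarly, $\|yQ\|\leq2\omega$. Hence
\[
\D_y(h)=yQh^2-2y(hQh)\leq6\omega\beta,\qquad |\D_y(f,h)|\leq\sqrt{6\omega\beta\,\D_y(f)}.
\]
Each move thus costs at most $Ca^3B/\omega+C\sqrt{aBE/\omega}$. After at most $a^4$ moves, $T_2$ becomes
\begin{equation}
i\int\zeta M_{1,i}b=\frac i\omega\int(\zeta K)Q'f.
\label{eq:T2}
\end{equation}

\subsection{Bounding the Energy}
Apply Proposition \ref{prop:static} at each $u$, with $g=K^{i-a}b$. For (\ref{eq:T1}), take $\sigma=y$. For (\ref{eq:T2}), take $\sigma$ to be the positive part and then the negative part of $\zeta$, both of which are at most $y$. In all cases,
\[
\eta\leq4^{-a}+\frac1\omega\sum_{j=i-a+1}^{i}\D_{pK^{m+1}}(K^jb).
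\]
Each summand has integral at most $E$. By (\ref{eq:total}) and the Cauchy--Schwarz inequality,
\begin{equation}
\int\sqrt{\beta\eta}\leq Ca\big(B^22^{-a}+\sqrt{BE/\omega}\big).
\label{eq:betaeta}
\end{equation}
The extra term in the bound for $f^2$ contributes at most $aBE/\omega$ to (\ref{eq:T1}). Adding the cost of the moves, we find
\[
|T_1|+2|T_2|\leq Ca^7\Big(B^22^{-a}+\sqrt{\frac{BE}\omega}+\frac{B(1+E)}\omega\Big)\leq\delta(1+E).
\]
With (\ref{eq:energy}), this proves (\ref{eq:rec}). For large $A$, we have $\delta\leq1/2$. Iterating (\ref{eq:rec}) and using (\ref{eq:crude}) then gives
\begin{equation}
E_1\leq3+2^{1-a}E_a\leq4.
\label{eq:E1}
\end{equation}

\subsection{End of the Proof}
Let $i=a^2$. Since $pb$ is constant and $K\to\mathbf I$ as $u\to-\infty$,
\[
\big(p(K^i-\mathbf I)b\big)(u_1)=\int p(K^i)'b.
\]
Treat this integral like $T_2$, but with $\zeta=p$. Both of the last two terms of (\ref{eq:move}) now vanish. Proposition \ref{prop:static} applies with $\sigma=p$, and (\ref{eq:betaeta}) holds with $E_1$ in place of $E$. By (\ref{eq:E1}), the integral is at most $\delta(1+E_1)\leq5\delta$ in absolute value. As $u_1$ and $b(u_1)$ were arbitrary,
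\[
\|pK^i-p\|\leq5\delta\qquad\text{for all }u.
\]

The matrix $K^i$ runs the frozen chain for an Erlang time $S$ of order $i$. The $L^1$ distance between the Erlang densities of orders $i$ and $i+1$ is $\E|S/\E[S]-1|\leq i^{-1/2}$. Hence $\|K^{i+1}-K^i\|\leq1/a$, and
\[
\|pK-p\|\leq\|(p-pK^i)K\|+\|p(K^{i+1}-K^i)\|+\|pK^i-p\|\leq\delta_1,
\]
where $\delta_1=10\delta+1/a$. Finally, $(pK)'=\omega(pK-p)+pK'$ has norm at most $\omega\delta_1+B$. For $0\leq h\leq1/\omega$, it follows that
\[
\|p(u+h)-p(u)\|\leq2\delta_1+h(\omega\delta_1+B)\leq3\delta_1+B/\omega.
\]
Choose $A$ so large that the right side is at most $\epsilon$ for all $B\geq2$. Then $\omega$ is at most $B\log^{14}B$ times a constant depending only on $\epsilon$, which proves the theorem.
\end{document}
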